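# The Fischer–Burmeister merit function for semi-definite complementarity problems: smoothness, and stationary points beyond monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the squared norm of the Fischer–Burmeister function has a strongly semismooth gradient on the semi-definite cone and, more generally, on every symmetric cone. This answers a question posed by Tseng in 1998. The gradient of half the squared norm is 7-Lipschitz in every dimension. For semi-definite complementarity problems with differentiable data, we show that stationary points of the merit function are solutions under a condition strictly weaker than both monotonicity and the Cartesian $P_0$-property. For standard-form problems with a monotone, differentiable, Lipschitz mapping, we show that the merit function is gradient dominated, uniformly over shifts of the data, exactly when the solution is a single-valued Lipschitz function of the shift.

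*Keywords:* Semi-definite complementarity problems; Fischer–Burmeister function; Strong semismoothness; Stationary points; Polyak–Łojasiewicz inequality

## 1. Introduction

A merit function turns a complementarity problem into a minimization problem. To be useful, it should be smooth enough for fast methods to apply, and its gradient should vanish only at solutions. Tseng [19] carried the Fischer–Burmeister merit function over to the semi-definite cone and proved a basic result on both points. This paper strengthens both parts of that result.

Let $\mathscr S$ be the space of real symmetric $n\times n$ block-diagonal matrices with $m$ blocks of fixed sizes, with inner product $\langle x,y\rangle:=\operatorname{tr}[xy]$ and Frobenius norm $\|\cdot\|$. Let $\mathscr K$ be the cone of positive semi-definite (psd) elements of $\mathscr S$. Given $F,G:\mathscr S\to\mathscr S$, the semi-definite complementarity problem (SDCP) asks for an $x\in\mathscr S$ with

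$$F(x)\in\mathscr K,\qquad G(x)\in\mathscr K,\qquad \langle F(x),G(x)\rangle=0. \tag{1}$$

Define

$$\phi(a,b):=(a^2+b^2)^{1/2}-a-b,\qquad \psi:=\tfrac12\|\phi\|^2,\qquad f(x):=\psi(F(x),G(x)). \tag{2}$$

By [19, Proposition 6.1], the zeros of $f$ are the solutions of (1), and $f$ is differentiable when $F$ and $G$ are. Moreover, a stationary point $x$ solves (1) if $\nabla G(x)$ is invertible and $\nabla G(x)^{-1}\nabla F(x)$ is psd. Question Q1 of [19] asks whether the last hypothesis can be weakened to a $P_0$-type property. Question Q2 asks whether $f$ grows like the squared projection residual, and whether $\nabla f$ is 1-order (that is, strongly) semismooth.

The growth question was settled by Bi, Pan and Chen [1]. As to smoothness, Sun and Sun [18] proved that $\phi$ is strongly semismooth for the semi-definite and second-order cones. Sim, Sun and Ralph [17] proved that $\nabla\psi$ is Lipschitz continuous, and Kong, Tunçel and Xiu [11] extended this to symmetric cones. Chen, Sun and Sun [4] proved that $\nabla\psi$ is semismooth for the second-order cone. Since $\nabla\psi$ is Lipschitz and semi-algebraic, semismoothness also follows from Bolte, Daniilidis and Lewis [2], but their result does not give order 1. To our knowledge, the second half of Q2 has remained open.

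Question Q1 was first treated by Qi and Chen [15]; see also [6]. The closest result to ours is that of Pan, Chang and Chen [12], who assume either column monotonicity or the Cartesian $P_0$-property. With one block and invertible $\nabla G(x)$, both assumptions reduce to Tseng's. Under strong monotonicity, Pan and Chen [13] obtained a linearly convergent descent method for the second-order cone.

Our results are as follows.

1. The mapping $\nabla\psi$ is strongly semismooth and 7-Lipschitz, and no Lipschitz constant below $3+2\sqrt2$ is possible. Hence $\nabla f$ is strongly semismooth whenever $\nabla F$ and $\nabla G$ are. This holds on every symmetric cone (Propositions 3.1 and 3.2).
2. For the SDCP, a stationary point is a solution under a condition that follows from either assumption of [12] (Proposition 4.1). For one block of even size and $G(x)=x$, the condition holds for an open set of Jacobians, some of which are negative definite on a subspace of more than half the dimension of $\mathscr S$ (Proposition 4.2).
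3. For the SDCP with $G(x)=x$ and $F$ monotone, differentiable and Lipschitz, a global Polyak–Łojasiewicz inequality holds uniformly over shifts of $F$ and $G$ if and only if the shifted problems are uniquely solvable with Lipschitz dependence on the shift (Proposition 5.1). Strong monotonicity is not required.

The last two results rest on a cubic inequality, independent of $n$, that ties $\nabla\psi$ to the derivative of the projection onto $\mathscr K$ (Lemma 4.2).

We write $I$ for the identity matrix, $\mathrm{Id}$ for the identity mapping, $\|\cdot\|_{\rm op}$ for the operator norm, and $\preceq$ for the psd order on matrices and on self-adjoint mappings. As in [19], $\nabla F(x)$ is the adjoint of the derivative $DF(x)$, $[x]_+$ is the projection of $x$ onto $\mathscr K$, and $|x|:=(x^2)^{1/2}$. Products of spaces carry the Euclidean product norm. For $x\in\mathscr S$, let

$$L_x[h]:=xh+hx,\qquad Q_x[h]:=xhx .$$

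These mappings are self-adjoint, $L_x^2=L_{x^2}+2Q_x$, and $\langle L_x[y],z\rangle$ is symmetric in $x,y,z$. We use the following form of the monotonicity of the square root [19, Lemma 6.1(c)]:

$$c\succeq0,\quad x^2\preceq c^2\quad\Longrightarrow\quad -c\preceq x\preceq c. \tag{3}$$

A locally Lipschitz mapping $\Phi$ is *strongly semismooth* at $x$ if it is directionally differentiable at $x$ and $Jh-\Phi'(x;h)=O(\|h\|^2)$ as $h\to0$, uniformly over $J$ in the Clarke Jacobian $\partial\Phi(x+h)$ [16]. Mappings with a locally Lipschitz derivative are strongly semismooth, and so are tuples of strongly semismooth mappings. If $\Phi$ is strongly semismooth at $x$ and $\Psi$ is strongly semismooth at $\Phi(x)$, then $\Psi\circ\Phi$ is strongly semismooth at $x$ [9, Theorem 19].

## 2. Square root of a sum of squares

In this section we isolate the nonsmooth part of $\psi$. For $l\ge1$ and $X=(x_1,\dots,x_l)\in\mathscr S^l$, let

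$$c_l(X):=(x_1^2+\dots+x_l^2)^{1/2},\qquad \theta_l(X):=\langle c_l(X),x_1\rangle .$$

Only $\theta_2$ occurs in $\psi$. We allow any $l$ because the behaviour of $\theta_2$ at an arbitrary point will be reduced to that of $\theta_4$ at the origin. Two-term inequalities like part (a) of the first lemma underlie the stationary point results in [5,12].

**Lemma 2.1.** *Suppose that $c:=c_l(X)$ is positive definite. Then:*

*(a) $\sum_i L_{x_i}^2\preceq L_c^2$.*

*(b) $-\frac12I\preceq L_c^{-1}[x_i]\preceq\frac12I$ for each $i$.*

**Proof.** (a). The mapping $T:=Q_{c^{-1}}\sum_iQ_{x_i}$ sends $\mathscr K$ into $\mathscr K$ and fixes $I$. It therefore preserves the order interval $\{h:-I\preceq h\preceq I\}$. This interval is a bounded neighbourhood of $0$, so the eigenvalues of $T$ have modulus at most 1. Since $Q_c$ is positive definite with inverse $Q_{c^{-1}}$, the mapping $T$ is similar to the self-adjoint mapping $Q_c^{-1/2}(\sum_iQ_{x_i})Q_c^{-1/2}$. Hence $\sum_iQ_{x_i}\preceq Q_c$, and

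$$\sum_iL_{x_i}^2=L_{c^2}+2\sum_iQ_{x_i}\preceq L_{c^2}+2Q_c=L_c^2 .$$

(b). By (a), and by (3) applied to self-adjoint mappings, $L_{c\pm x_i}\succeq0$. Thus $c\pm x_i\in\mathscr K$. The mapping

$$L_c^{-1}=\int_0^\infty \exp(-\tau L_c)\,d\tau=\int_0^\infty Q_{\exp(-\tau c)}\,d\tau$$

preserves $\mathscr K$ and sends $c$ to $\frac12I$. Applying it to $c\pm x_i$ proves (b). □

The next proof bounds the Hessians of a smoothed function, an approach also used in [4]. Lemma 2.1 makes the bound independent of $n$.

**Lemma 2.2.** *The mapping $c_l$ is 1-Lipschitz. The function $\theta_l$ is differentiable, and $\nabla\theta_l$ is $2\sqrt2$-Lipschitz.*

**Proof.** For $\varepsilon>0$, the functions $c^\varepsilon(X):=c_{l+1}(X,\varepsilon I)$ and $\theta^\varepsilon(X):=\langle c^\varepsilon(X),x_1\rangle$ are smooth. Fix $X$ and $H=(h_1,\dots,h_l)$. Let $c,\dot c,\ddot c$ be the value and first two derivatives of $\tau\mapsto c^\varepsilon(X+\tau H)$ at $0$. Differentiating its square gives

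$$L_c[\dot c]=\sum_iL_{x_i}[h_i],\qquad L_c[\ddot c]=2\sum_ih_i^2-2\dot c^{\,2}.$$

By Lemma 2.1(a), the linear mapping $B:H\mapsto\dot c$ satisfies

$$BB^*=L_c^{-1}\Big(\sum_{i\le l}L_{x_i}^2\Big)L_c^{-1}\preceq\mathrm{Id}.$$

So $\|\dot c\|\le\|H\|$. Letting $\varepsilon\to0$ shows that $c_l$ is 1-Lipschitz.

Put $\omega:=L_c^{-1}[x_1]$, so that $\|L_\omega\|_{\rm op}\le1$ by Lemma 2.1(b). We have

$$\begin{aligned}
D^2\theta^\varepsilon(X)[H,H]&=2\langle\dot c,h_1\rangle+\langle L_c[\ddot c],\omega\rangle\\
&=2\langle\dot c,h_1\rangle+\langle h_1-\dot c,L_\omega[h_1+\dot c]\rangle+\sum_{i\ge2}\langle h_i,L_\omega[h_i]\rangle .
\end{aligned}$$

Let $\alpha:=\|h_1+\dot c\|$ and $\beta:=\|h_1-\dot c\|$. The first two terms have total absolute value at most

$$\tfrac12|\alpha^2-\beta^2|+\alpha\beta\le\frac{\alpha^2+\beta^2}{\sqrt2}=\sqrt2\,(\|h_1\|^2+\|\dot c\|^2).$$

The remaining sum has absolute value at most $\sum_{i\ge2}\|h_i\|^2$. Hence $|D^2\theta^\varepsilon(X)[H,H]|\le2\sqrt2\|H\|^2$, and $\nabla\theta^\varepsilon$ is $2\sqrt2$-Lipschitz.

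Since $\nabla\theta^\varepsilon(0)=(\varepsilon I,0,\dots,0)$, the Arzelà–Ascoli theorem gives a sequence $\varepsilon\to0$ along which $\nabla\theta^\varepsilon$ converges locally uniformly. Because $\theta^\varepsilon\to\theta_l$ pointwise, the limit is $\nabla\theta_l$. □

We now separate the small eigenvalues by an analytic spectral projector. This device is familiar from the local reduction of the psd cone [3]. The observation needed here is that what remains is again a function of the same family.

**Lemma 2.3.** *For every $l$, the mappings $c_l$ and $\nabla\theta_l$ are strongly semismooth at every point.*

**Proof.** We first treat the origin. Let $\Phi$ be $c_l$ or $\nabla\theta_l$. It is Lipschitz by Lemma 2.2, and it is positively homogeneous of degree one. Thus $\Phi'(0;H)=\Phi(H)$, and $D\Phi(H)H=\Phi(H)$ wherever $\Phi$ is differentiable. Taking limits and convex combinations gives $JH=\Phi(H)$ for all $H$ and all $J\in\partial\Phi(H)$. So $\Phi$ is strongly semismooth at $0$, for every $l$.

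Now fix $\bar X\in\mathscr S^l$ and put $W(X):=\sum_ix_i^2$. Choose $\gamma>0$ smaller than every positive eigenvalue of $W(\bar X)$. For $X$ near $\bar X$, let $e=e(X)$ be the spectral projector of $W(X)$ for the eigenvalues below $\gamma$. Let $r(X)$ be obtained from $W(X)$ by replacing those eigenvalues by $0$ and the others by their square roots. Both $e(X)$ and $r(X)$ are Cauchy integrals of the resolvent of $W(X)$ over fixed contours, so they are analytic near $\bar X$. Moreover,

$$c_l(X)=r(X)+(Q_e[W(X)])^{1/2}.$$

Relative to the range and null space of $e$, write $\mathscr S=\mathscr S_1\oplus\mathscr S_{1/2}\oplus\mathscr S_0$ for the upper-left, off-diagonal and lower-right parts. The components of $x_i$ in $\mathscr S_1$ and $\mathscr S_{1/2}$ are

$$y_i:=Q_e[x_i],\qquad z_i:=L_e[x_i]-2Q_e[x_i].$$

The mapping $Y(X):=(y_1,\dots,y_l,z_1,\dots,z_l)\in\mathscr S^{2l}$ is analytic near $\bar X$. We have

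$$\langle e,W(X)\rangle=\sum_i\big(\|y_i\|^2+\tfrac12\|z_i\|^2\big),$$

and the left side vanishes at $\bar X$. Hence $Y(\bar X)=0$.

Block multiplication shows that $y_i^2+z_i^2$ lies in $\mathscr S_1\oplus\mathscr S_0$ and has $\mathscr S_1$-component $Q_e[x_i^2]$. Square roots in $\mathscr S_1\oplus\mathscr S_0$ are taken componentwise, so $Q_e[c_{2l}(Y(X))]=(Q_e[W(X)])^{1/2}$. This gives the first identity below, and taking its inner product with $x_1$ gives the second:

$$\begin{aligned}
c_l(X)&=r(X)+Q_{e(X)}\big[c_{2l}(Y(X))\big],\\
\theta_l(X)&=\langle r(X),x_1\rangle+\theta_{2l}(Y(X)).
\end{aligned}$$

In particular,

$$\nabla\theta_l(X)=\nabla_X\langle r(X),x_1\rangle+DY(X)^*\,\nabla\theta_{2l}(Y(X)).$$

The mappings $c_{2l}$ and $\nabla\theta_{2l}$ are strongly semismooth at $Y(\bar X)=0$, and all other ingredients of these formulas are analytic. The composition rule completes the proof. □

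## 3. Smoothness of the merit function

In this section we apply the preceding lemmas to $\psi$. The first proposition sharpens [19, Proposition 6.1(b)] and answers the second half of Q2.

**Proposition 3.1.** *Let $\psi$ and $f$ be given by (2). Then:*

*(a) $\nabla\psi$ is 7-Lipschitz. It is not Lipschitz with any constant below $3+2\sqrt2$.*

*(b) $\nabla\psi$ is strongly semismooth on $\mathscr S\times\mathscr S$.*

*(c) If $F$ and $G$ are differentiable and $\nabla F$, $\nabla G$ are strongly semismooth, then $\nabla f$ is strongly semismooth. This applies, in particular, if $F$ and $G$ have locally Lipschitz second derivatives.*

**Proof.** The change of variables

$$s:=(a+b)/\sqrt2,\qquad t:=(a-b)/\sqrt2 \tag{4}$$

is a linear isometry with $s^2+t^2=a^2+b^2$. Therefore

$$\phi(a,b)=c_2(s,t)-\sqrt2\,s,\qquad \psi(a,b)=\tfrac32\|s\|^2+\tfrac12\|t\|^2-\sqrt2\,\theta_2(s,t).$$

Lemma 2.2 gives the Lipschitz constant $3+\sqrt2\cdot2\sqrt2=7$. For the lower bound, $\psi$ and $\nabla\psi$ vanish at the origin, while $\psi(a,b)=\frac12(3+2\sqrt2)\|(a,b)\|^2$ at $a=b=-I$. This proves (a).

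Part (b) follows from Lemma 2.3. Part (c) follows from (b), the composition rule and

$$\nabla f(x)=\nabla F(x)\nabla_a\psi(F(x),G(x))+\nabla G(x)\nabla_b\psi(F(x),G(x)). \tag{5}$$

□

The function $\phi$ is defined on every Euclidean Jordan algebra, and it characterizes complementarity over the associated symmetric cone [10]. Our proofs need no matrix representation, so they also cover the exceptional algebra.

**Proposition 3.2.** *Proposition 3.1 remains true if $\mathscr S$ is any nonzero Euclidean Jordan algebra with an associative inner product. The mapping $\phi$ is also strongly semismooth in this setting.*

**Proof.** Let $I$ be the unit and $\mathscr K$ the cone of squares. Let $L_x[h]:=2x\circ h$, and let $Q_x:=\frac12(L_x^2-L_{x^2})$ be the quadratic representation. Besides the spectral theorem and the associativity of the inner product, the proofs above use only the following facts [8, Chapters II–IV].

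- If $x$ has eigenvalues $\lambda_i$, the eigenvalues of $L_x$ are among the $\lambda_i+\lambda_j$ and include every $2\lambda_i$. Those of $Q_x$ are among the $\lambda_i\lambda_j$.
- We have $Q_x\mathscr K\subset\mathscr K$ and $\exp(L_x)=Q_{\exp x}$. For invertible $x$, we have $Q_x^{-1}=Q_{x^{-1}}$.
- Inversion is a rational mapping on the complexified algebra, so the Cauchy integrals in Lemma 2.3 are analytic.
- An idempotent $e$ gives the orthogonal Peirce decomposition $\mathscr S_1\oplus\mathscr S_{1/2}\oplus\mathscr S_0$. The projections onto the first two summands are $Q_e$ and $L_e-2Q_e$. The spaces $\mathscr S_1$ and $\mathscr S_0$ are subalgebras, and
$$\mathscr S_1\circ\mathscr S_0=\{0\},\quad(\mathscr S_1+\mathscr S_0)\circ\mathscr S_{1/2}\subset\mathscr S_{1/2},\quad \mathscr S_{1/2}\circ\mathscr S_{1/2}\subset\mathscr S_1+\mathscr S_0 .$$

The last rules replace block multiplication in Lemma 2.3. The claim about $\phi$ is that lemma applied to $c_2$. □

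## 4. Stationary points

In this section we return to matrices and weaken the hypothesis of [19, Proposition 6.1(c)]. Fix $(a,b)$ and write

$$c:=(a^2+b^2)^{1/2},\qquad\phi:=\phi(a,b),\qquad u:=\nabla_a\psi(a,b),\qquad v:=\nabla_b\psi(a,b).$$

The matrices $a$, $b$ and $\phi$ vanish on the null space of $c$. Let $g$ be the unique element of $\mathscr S$ that vanishes there and satisfies $L_c[g]=-\phi$. Tseng's gradient formula [19, Lemma 6.3(b)] reads

$$u=L_{c-a}[g],\qquad v=L_{c-b}[g]. \tag{6}$$

Expanding the products gives $(c-a)(c-b)+(c-b)(c-a)=\phi^2$. Hence, as in the proof of [19, Lemma 6.3(c)],

$$\langle c-a,c-b\rangle=\tfrac12\|\phi\|^2,\qquad \langle u,v\rangle=2\operatorname{tr}[(c-a)g(c-b)g]+\|\phi g\|^2. \tag{7}$$

Part (a) of the next lemma is a matrix counterpart of an estimate used in [13].

**Lemma 4.1.** *With the notation above:*

*(a) $\|g\|_{\rm op}\le\frac12(1+\sqrt2)$ and $\|u+v\|\ge(2-\sqrt2)\|\phi\|$.*

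*(b) $\langle u,v\rangle\ge0$ and $\|\phi\|^4\le2\|c\|^2\langle u,v\rangle$.*

**Proof.** The case $c=0$ is trivial. Otherwise we restrict all matrices to the range of $c$, and so may assume that $c$ is positive definite.

(a). With $s$ as in (4), we have $g=\sqrt2L_c^{-1}[s]-\frac12I$. Lemma 2.1(b) gives

$$-\tfrac12(\sqrt2+1)I\preceq g\preceq\tfrac12(\sqrt2-1)I .$$

By (6), $u+v=L_{c+\phi}[g]=-(\mathrm{Id}-L_g)[\phi]$. The claim follows because $\mathrm{Id}-L_g\succeq(2-\sqrt2)\,\mathrm{Id}$.

(b). By (6) and Lemma 2.1(a),

$$2\langle u,v\rangle-\|L_\phi[g]\|^2=\|L_c[g]\|^2-\|L_a[g]\|^2-\|L_b[g]\|^2\ge0 .$$

Also $\|\phi\|^2=-\langle\phi,L_c[g]\rangle=-\langle c,L_\phi[g]\rangle\le\|c\|\,\|L_\phi[g]\|$. □

For $z=p^{\rm T}\operatorname{diag}[\lambda_1,\dots,\lambda_n]\,p\in\mathscr S$, with $p$ orthogonal and block-diagonal, define $V_z:\mathscr S\to\mathscr S$ by

$$\big(pV_z[h]p^{\rm T}\big)_{ij}:=\frac{\max\{\lambda_i,0\}+\max\{\lambda_j,0\}}{|\lambda_i|+|\lambda_j|}\,(php^{\rm T})_{ij},\qquad 0/0:=0 .$$

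For nonsingular $z$, this is the derivative of $[\cdot]_+$ at $z$ (see [14]). In general, $V_z=\lim_{\varepsilon\downarrow0}V_{z-\varepsilon I}$. The mapping $V_z$ is self-adjoint, acts on each block separately, and satisfies

$$0\preceq V_z\preceq\mathrm{Id},\qquad V_zL_{|z|}=L_{[z]_+}. \tag{8}$$

For any $u,v\in\mathscr S$, let

$$E_z(u,v):=V_z[u+v]-v .$$

This measures how far the splitting of $u+v$ into $u$ and $v$ is from the splitting made by $V_z$. The next lemma shows that the two are close whenever the partial gradients of $\psi$ are nearly orthogonal.

**Lemma 4.2.** *For every $(a,b)\in\mathscr S\times\mathscr S$, the pair $(u,v)=\nabla\psi(a,b)$ satisfies*

$$\|E_{a-b}(u,v)\|^3\le47\,\langle u,v\rangle\,\|u+v\| .$$

**Proof.** Let $s,t$ be given by (4), and put

$$z:=a-b,\qquad y:=c-(s+|t|)/\sqrt2,\qquad w:=L_y[g].$$

Since $c^2-\frac12(s+|t|)^2=\frac12(s-|t|)^2\succeq0$, (3) gives $y\succeq0$. Also

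$$c-a=y+[-z]_+,\qquad c-b=y+[z]_+ . \tag{9}$$

By (6), $u+v=L_{|z|}[g]+2w$ and $v=L_{[z]_+}[g]+w$. Hence (8) gives $E_z(u,v)=(2V_z-\mathrm{Id})[w]$, and so $\|E_z(u,v)\|\le\|w\|$.

It remains to bound $w$. All matrices involved vanish on the null space of $c$, so we may again assume that $c$ is positive definite. Write

$$\kappa:=1+1/\sqrt2=(2-\sqrt2)^{-1},\qquad\Delta:=\langle u,v\rangle\|u+v\| .$$

We estimate $y^{1/2}gc^{1/2}$ and $y^2gc^{-1}$, and then interpolate to estimate $yg$.

For psd matrices $h,h'$ we have $\operatorname{tr}[hgh'g]\ge0$. Inserting (9) into (7) therefore gives

$$\langle u,v\rangle\ge2\operatorname{tr}[yg(y+|z|)g].$$

Now $y+|z|\succeq y$. By (3), also $y+|z|=c-s/\sqrt2+|t|/\sqrt2\succeq(1-1/\sqrt2)c$. Thus

$$2\operatorname{tr}[ygyg]\le\langle u,v\rangle,\qquad \operatorname{tr}[ygcg]\le\kappa\langle u,v\rangle . \tag{10}$$

For $\xi\in\mathbb R^n$ we have $\|s\xi\|^2+\||t|\xi\|^2=\|c\xi\|^2$. It follows that $\|yc^{-1}\|_{\rm op}\le2$ and $\|\phi c^{-1}\|_{\rm op}\le1+\sqrt2$. The equation $cg+gc=-\phi$ and Lemma 4.1(a) then give

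$$\|cgc^{-1}\|_{\rm op}=\|\phi c^{-1}+g\|_{\rm op}\le\tfrac32(1+\sqrt2).$$

By (7) and (9), $\|y\|^2\le\langle c-a,c-b\rangle=\frac12\|\phi\|^2$. Using Lemma 4.1(a) once more, we obtain

$$\|y^2gc^{-1}\|\le\|y\|\,\|yc^{-1}\|_{\rm op}\|cgc^{-1}\|_{\rm op}\le3\kappa\|\phi\|\le3\kappa^2\|u+v\| . \tag{11}$$

Take orthonormal eigenbases with $y\xi_i=\alpha_i\xi_i$ and $c\zeta_j=\beta_j\zeta_j$, and put $\gamma_{ij}:=(\xi_i^{\rm T}g\zeta_j)^2$. Hölder's inequality gives

$$\|yg\|^2=\sum_{i,j}\alpha_i^2\gamma_{ij}\le\Big(\sum_{i,j}\alpha_i\beta_j\gamma_{ij}\Big)^{2/3}\Big(\sum_{i,j}\alpha_i^4\beta_j^{-2}\gamma_{ij}\Big)^{1/3}.$$

The two sums on the right are $\operatorname{tr}[ygcg]$ and $\|y^2gc^{-1}\|^2$. By (10) and (11), $\|yg\|^3\le3\kappa^3\Delta\le15\Delta$.

Finally, $0\le\langle u,v\rangle\le\frac14\|u+v\|^2$ implies $\langle u,v\rangle\le(\Delta/2)^{2/3}$. Together with (10), this gives

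$$\|w\|^2=2\|yg\|^2+2\operatorname{tr}[ygyg]\le\big(2\cdot15^{2/3}+2^{-2/3}\big)\Delta^{2/3}\le13\,\Delta^{2/3}.$$

Since $13^{3/2}<47$, the lemma follows. □

Let $u_k$ denote the $k$th diagonal block of $u$. We consider the following condition at a point $x$, where $z:=F(x)-G(x)$.

**Condition (C).** *For every $(u,v)\in\mathscr S\times\mathscr S$ with $\nabla F(x)u+\nabla G(x)v=0$ and $\langle u,v\rangle>0$, there is a block $k$ with $(u_k,v_k)\ne0$ and*

$$50\,\langle u_k,v_k\rangle\,\|u_k+v_k\|\le\|E_z(u,v)_k\|^3. \tag{12}$$

Both assumptions of [12] imply (C), whatever $z$ is:

- Column monotonicity says that $\nabla F(x)u+\nabla G(x)v=0$ implies $\langle u,v\rangle\le0$. Then (C) is vacuous. This case includes Tseng's hypothesis.
- The Cartesian $P_0$-property of $M:=\nabla G(x)^{-1}\nabla F(x)$ says that each $u\neq0$ has a block with $u_k\ne0$ and $\langle u_k,(Mu)_k\rangle\ge0$. Since $v=-Mu$, the left side of (12) is nonpositive for that block.

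**Proposition 4.1.** *Let $F$ and $G$ be differentiable, let $f$ be given by (2), and let $x\in\mathscr S$.*

*(a) If $\nabla f(x)=0$ and (C) holds at $x$, then $x$ solves (1).*

*(b) Suppose that $f(x)>0$, that $\nabla G(x)$ is invertible, and that $\nabla G(x)^{-1}\nabla F(x)$ is psd. Then Tseng's direction $d:=-(\nabla G(x)^{-1})^*\nabla_a\psi(F(x),G(x))$ satisfies*

$$\langle d,\nabla f(x)\rangle\le-\frac{2f(x)^2}{\|F(x)\|^2+\|G(x)\|^2}.$$

**Proof.** Take $(a,b):=(F(x),G(x))$ and $(u,v):=\nabla\psi(a,b)$.

(a). Suppose that $f(x)>0$. Then $\langle u,v\rangle>0$ by Lemma 4.1(b), and $\nabla F(x)u+\nabla G(x)v=0$ by (5). Let $k$ be the block given by (C).

The function $\psi$ is a sum over the blocks, so (6) and both lemmas apply to block $k$ alone. Since $(u_k,v_k)\ne0$, (6) shows that $\phi_k\ne0$. Lemma 4.1 then gives $\Delta_k:=\langle u_k,v_k\rangle\|u_k+v_k\|>0$. But (12) and Lemma 4.2 give $50\Delta_k\le47\Delta_k$, a contradiction.

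(b). By (5), $\langle d,\nabla f(x)\rangle\le-\langle u,v\rangle$. Apply Lemma 4.1(b), with $\|c\|^2=\|a\|^2+\|b\|^2$ and $\|\phi\|^2=2f(x)$. □

The next proposition shows that (C) is strictly weaker than the earlier assumptions, even if it is required for all $z$ at once. Take one block of size $n=2r$, and let

$$j:=\begin{bmatrix}0&-I_r\\ I_r&0\end{bmatrix},\qquad p_\alpha:=(\cos\alpha)I+(\sin\alpha)j,\qquad M_\alpha u:=p_\alpha up_\alpha^{\rm T}.$$

**Proposition 4.2.** *Let $m=1$, $n=2r$ and $G(x)=x$.*

*(a) There is an $\varepsilon>0$, depending only on $n$, such that (C) holds at every $x$ with $\|\nabla F(x)-M_{\pi/4}\|_{\rm op}\le\varepsilon$.*

*(b) For $\pi/4<\alpha\le\pi/2$, the form $\langle u,M_\alpha u\rangle$ is negative definite on a subspace of dimension $r(r+1)>\frac12\dim\mathscr S$.*

**Proof.** Every $u\in\mathscr S$ has an orthogonal decomposition $u=u'+u''$, where $u'$ commutes with $j$ and $u''$ anticommutes with $j$. The two subspaces have dimensions $r^2$ and $r(r+1)$. We have

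$$M_\alpha u=u'+p_{2\alpha}u'',\qquad\langle u,M_\alpha u\rangle=\|u'\|^2+(\cos2\alpha)\|u''\|^2. \tag{13}$$

This proves (b). For (a), write $M:=M_{\pi/4}$. We claim that

$$\sigma_0:=\inf\{\|E_z(u,-Mu)\|:\ z\in\mathscr S,\ \|u\|=1\}>0. \tag{14}$$

Suppose not. Then there are unit matrices $u^\nu\to u$ and nonsingular $z^\nu$ such that $E^\nu:=E_{z^\nu}(u^\nu,-Mu^\nu)\to0$. Put $g^\nu:=L_{|z^\nu|}^{-1}[u^\nu-Mu^\nu]$. By (8),

$$L_{[-z^\nu]_+}[g^\nu]=u^\nu-E^\nu\to u,\qquad L_{[z^\nu]_+}[g^\nu]=-Mu^\nu+E^\nu\to-Mu .$$

Choose an orthonormal basis in which $z^\nu=\operatorname{diag}[P,-N]$ with $P,N$ positive definite (either may be absent). Let $B$ be the upper-right block of $g^\nu$. The product of the two matrices above is

$$\begin{bmatrix}0&BN\\ NB^{\rm T}&*\end{bmatrix}\begin{bmatrix}*&PB\\ B^{\rm T}P&0\end{bmatrix}=\begin{bmatrix}BNB^{\rm T}P&0\\ *&NB^{\rm T}PB\end{bmatrix}.$$

Each diagonal block is a product of two psd matrices, so all eigenvalues are real and nonnegative. The same then holds for the limit, the matrix product $-u\,(Mu)$.

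By (13), this product has trace $-\|u'\|^2$, so $u'=0$. Then $-u\,(Mu)=-uju$ is skew-symmetric with real eigenvalues, and hence zero. As $-uju=ju^2$, we get $u=0$. This contradiction proves (14).

Now let $\|\nabla F(x)-M\|_{\rm op}\le\varepsilon$ and $v=-\nabla F(x)u$. Since (12) is homogeneous, we may take $\|u\|=1$. The mapping $M$ is a psd isometry, so

$$\langle u,v\rangle\le\varepsilon,\qquad\|u+v\|\le2+\varepsilon,\qquad\|E_z(u,v)\|\ge\sigma_0-\varepsilon .$$

Thus (12) holds for any $\varepsilon>0$ with $50\varepsilon(2+\varepsilon)\le(\sigma_0-\varepsilon)^3$. □

For example, let $F(x)=p_\alpha^{\rm T}xp_\alpha+q$ with $\alpha$ slightly larger than $\pi/4$. For every $q\in\mathscr S$, all stationary points of $f$ solve (1). Yet $\nabla F=M_\alpha$ is neither psd nor Cartesian $P_0$.

## 5. Gradient dominance

In this section we determine when, for a monotone problem, the gradient controls the value of the merit function uniformly over shifts of the data. For $q=(q_1,q_2)\in\mathscr S\times\mathscr S$, let ${\rm P}(q)$ be problem (1) for the mappings $x\mapsto F(x)+q_1$ and $x\mapsto x+q_2$. Its merit function is

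$$f_q(x):=\psi(F(x)+q_1,\,x+q_2).$$

The link between stability of solutions and invertibility of the projection residual is well known (see [14]). Lemma 4.2 allows us to transfer it to $\nabla f_q$ on the whole space. The converse uses a standard error bound argument based on Ekeland's principle [7].

**Proposition 5.1.** *Let $F$ be differentiable, monotone and $\Lambda$-Lipschitz on $\mathscr S$. The following are equivalent.*

*(i) There is a $\mu>0$ such that $\|\nabla f_q(x)\|\ge\mu\sqrt{f_q(x)}$ for all $x$ and $q$.*

*(ii) Every ${\rm P}(q)$ has exactly one solution, and this solution is an $\ell$-Lipschitz function of $q$ for some $\ell>0$.*

*Given (ii), one may take $\mu=(7\ell(1+\Lambda))^{-3}$. Given (i), one may take $\ell=8/\mu$.*

**Proof.** (ii) ⇒ (i). Fix $x$ and put

$$A:=DF(x),\qquad\sigma:=1/(\sqrt2\,\ell),\qquad J_z:=(\mathrm{Id}-V_z)A+V_z .$$

We first show that every $J_z$ has least singular value at least $\sigma$. For nonsingular $z$, choose $q$ with $F(x)+q_1-x-q_2=z$, and define

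$$R(x'):=F(x')+q_1-[F(x')+q_1-x'-q_2]_+ .$$

Every $x'$ solves ${\rm P}(q_1-R(x'),\,q_2-R(x'))$. Hence $\|x'-x\|\le\sqrt2\,\ell\,\|R(x')-R(x)\|$. Since $DR(x)=J_z$, the claim follows for nonsingular $z$. It extends to all $z$ by taking the limit along $z-\varepsilon I$. The choice $z=I$ shows that $\sigma\le1$.

Now fix any $q$ with $f_q(x)>0$. Let $(a,b):=(F(x)+q_1,x+q_2)$ and $(u,v):=\nabla\psi(a,b)$, and put

$$\eta:=u+v,\qquad\rho:=\nabla f_q(x)=A^*u+v,\qquad E:=E_{a-b}(u,v),\qquad\tau:=\|\rho\|/\|\eta\| .$$

By Lemma 4.1, $\eta\ne0$ and $\|u\|\le\|\eta\|$. Monotonicity gives $\langle u,v\rangle\le\langle u,\rho\rangle\le\tau\|\eta\|^2$. Lemma 4.2 therefore yields

$$\|E\|\le(47\tau)^{1/3}\|\eta\| . \tag{15}$$

Since $V_{a-b}[\eta]=v+E$, we have

$$J_{a-b}^*\eta=A^*(u-E)+v+E=\rho+(\mathrm{Id}-A^*)E .$$

Hence $\sigma\le\tau+(1+\Lambda)(47\tau)^{1/3}$. If $\tau\le1$, the right side is at most $(1+\Lambda)(1+47^{1/3})\tau^{1/3}$, so

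$$\tau\ge\frac{\sigma^3}{98(1+\Lambda)^3}.$$

This also holds if $\tau>1$, because $\sigma\le1$. By Lemma 4.1(a),

$$\|\rho\|\ge\tau(2-\sqrt2)\sqrt{2f_q(x)}\ge\frac{2-\sqrt2}{196\,\ell^3(1+\Lambda)^3}\sqrt{f_q(x)}\ge\frac{\sqrt{f_q(x)}}{(7\ell(1+\Lambda))^3}.$$

(i) ⇒ (ii). Given $x$ and $q$, let $\bar x$ minimize the continuous coercive function

$$x'\mapsto\sqrt{f_q(x')}+\tfrac\mu4\|x'-x\| .$$

If $f_q(\bar x)>0$, then $\sqrt{f_q}$ is differentiable at $\bar x$. Its gradient has norm at most $\mu/4$ by minimality and at least $\mu/2$ by (i), which is impossible. So $\bar x$ solves ${\rm P}(q)$, and $\|\bar x-x\|\le(4/\mu)\sqrt{f_q(x)}$.

If $x$ solves ${\rm P}(q')$, then $f_q(x)\le\frac72\|q-q'\|^2$ by Proposition 3.1(a), since $\psi$ and $\nabla\psi$ vanish at complementary pairs. Thus every solution of ${\rm P}(q')$ lies within $(8/\mu)\|q-q'\|$ of a solution of ${\rm P}(q)$.

It remains to prove uniqueness. Let $x$ and $x'$ solve ${\rm P}(q)$. For $\delta\downarrow0$, choose solutions $x_\delta$ of ${\rm P}(q_1+\delta(x-x'),q_2)$ with $x_\delta\to x$. Any two complementary pairs satisfy $\langle a-a',b-b'\rangle\le0$, so

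$$\langle F(x_\delta)-F(x')+\delta(x-x'),\,x_\delta-x'\rangle\le0 .$$

By monotonicity, $\langle x-x',x_\delta-x'\rangle\le0$. Letting $\delta\to0$ gives $x=x'$. □

Suppose in addition that $F$ is affine and (ii) holds. By Proposition 3.1(a), $\nabla f_q$ is Lipschitz with constant $L:=7(1+\Lambda^2)$. From any point $x$, the gradient step $x^{\rm new}:=x-\nabla f_q(x)/L$ therefore satisfies

$$f_q(x^{\rm new})\le f_q(x)-\frac{\|\nabla f_q(x)\|^2}{2L}\le\Big(1-\frac{\mu^2}{14(1+\Lambda^2)}\Big)f_q(x).$$

This global linear rate depends only on $\ell$ and $\Lambda$.

The proposition covers mappings that are not strongly monotone. By (13), $F(x)=M_{\pi/4}^*x$ is monotone but not strongly monotone. In the notation of the proof, (14) gives $\sigma_0\|u\|\le\|E\|+\|\rho\|$, and we also have $\|\eta\|\le\|\rho\|+2\|u\|$. Inequality (15) used only monotonicity, so

$$1\le\tau+2\big(\tau+(47\tau)^{1/3}\big)/\sigma_0 .$$

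Thus $\tau$ is bounded away from zero, and (i) holds by Lemma 4.1(a).

## 6. Topics for future research

The following questions are left open.

**Q1:** The best Lipschitz constant of $\nabla\psi$ valid for all $n$ lies between $3+2\sqrt2$ and $7$. What is its value?

**Q2:** We have not optimized the constant in Lemma 4.2, and lowering it would enlarge the class of problems covered by Proposition 4.1. What is the best constant? Can the cubic dependence of $\mu$ on $1/\ell$ in Proposition 5.1 be improved?

**Q3:** Do Propositions 3.1 and 4.1 have analogues for the merit function built from $\frac12\|[\phi]_+\|^2$ in [19, Section 7]?
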